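\documentclass[final]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{Theorem}{Theorem}
\newtheorem{corollary}[Theorem]{Corollary}
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{{\mathbb R}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[A sum rule for first-order methods]{The rate of convergence of first-order methods on a fixed convex problem obeys an asymptotically sharp sum rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Convex optimization, Nesterov method, oracle complexity, optimal methods}

\begin{abstract}
The classical lower bound of order $k^{-2}$ for smooth convex minimization uses a different function for each $k$, and Attouch and Peypouquet showed that it can be beaten on every fixed problem. We determine what one problem can force along the whole run. Consider a separable infinite-dimensional Hilbert space, an $L$-Lipschitz gradient, and an initial distance $R$ to the minimizers. Up to a factor that tends to $1$ for late iterations, the error curves that no first-order method can avoid are those lying below $1/(p_1+\dots+p_k)$, for some positive sequence with $\sum_k1/p_k\le LR^2$. We construct one method for {\it smooth} + {\it nonsmooth} problems that, up to such a factor, produces no other curve. In terms of gradient evaluations, it is thus asymptotically optimal for all monotone criteria at once. It uses $L$, function values and unbounded memory. For smooth problems we also find the exact nonasymptotic threshold, and prove that every finite minimax value of a weighted sum of errors is attained by a scheme of Nesterov type.
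\end{abstract}

\maketitle

\section*{Introduction}

We are interested in the minimization of $\Theta=\Phi+\Psi$ on a real Hilbert space $\mathcal H$. The function $\Phi$ is convex and has an $L$-Lipschitz gradient, while $\Psi$ is proper, convex and lower-semicontinuous. A starting point $x_0$ is fixed. For $L,R>0$, we denote by $\mathcal P(L,R)$ the class of such problems having a minimizer within distance $R$ of $x_0$, and by $\mathcal P_0(L,R)$ the subclass where $\Psi=0$.

A {\it first-order method} knows $\Psi$, and learns about $\Phi$ by evaluating $(\Phi,\nabla\Phi)$ at test points $v_0,v_1,\dots$ After $k$ evaluations, it announces an approximate solution $x_k$ and chooses $v_k$. Both are arbitrary functions of the previous answers. In a randomized method, they are measurable functions of these answers and of a random seed. The {\it error curve} is the sequence
$$\theta_k=\Theta(x_k)-\min\Theta.$$

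Nesterov's method \cite{Nest1} and its forward-backward version \cite{BT} give $\theta_k=\mathcal O(LR^2/k^2)$. For a prescribed $k$, this order is optimal \cite{NY}, and even the exact minimax value is known: see Kim and Fessler \cite{KF} and Drori \cite{Dro} for smooth problems, and \cite{JDR} for composite ones. Further exact results on the final iterate can be found in \cite{DT2,GSW,GJP}. In all these lower bounds, the hard function changes with $k$.

A user has only one function. For the inertial coefficient $\frac{k-1}{k+\alpha-1}$ with $\alpha>3$, it is known that $\sum_kk\theta_k<\infty$ \cite{CD,SBC}, and Attouch and Peypouquet \cite{AP} proved that $\theta_k=o(k^{-2})$ on every problem that has a solution. The optimality of such statements has been studied for particular dynamics. For this algorithm, the exponent $2$ cannot be raised \cite{AP}, and no prescribed divergent factor can be gained \cite{YDD}. Slow orbits of gradient and heavy ball flows are constructed in \cite{SW}. These results leave two questions open. Which curves can a single problem impose on an {\it arbitrary} method? And is there a best method? The second question arises already in the choice of $\alpha$: the known bound on the last iterate is best for $\alpha=3$, where the one on $\sum_kk\theta_k$ becomes infinite \cite[Remark 1]{AP}.

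Our main result answers both questions.

\begin{Theorem}\label{T:main}
There is a numerical constant $C$ such that the following holds with $\eta_n=Cn^{-1/10}$.
\begin{itemize}
\item[(i)] There is a deterministic first-order method, depending on $L$ but not on $R$, with this property. For every problem in $\mathcal P(L,R)$ and every $n\ge2$, there are positive numbers $p_1,p_2,\dots$ such that
$$\sum_{k=1}^\infty\frac1{p_k}\le(1+\eta_n)LR^2\qquad\hbox{and}\qquad\theta_k\le\frac1{p_1+\dots+p_k}\quad\hbox{for all }k\ge n.$$
\item[(ii)] Assume $\mathcal H$ is separable and infinite-dimensional. Let $p_k>0$ satisfy $\sum_k1/p_k\le LR^2$, and let $n\ge2$ and $\beta\in(0,1)$. For every first-order method, possibly randomized, there is a problem in $\mathcal P_0(L,R)$ on which, with probability at least $1-\beta$,
$$(1+\eta_n)\,\theta_k\ge\frac1{p_1+\dots+p_k}\quad\hbox{for all }k\ge n.$$
\end{itemize}
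\end{Theorem}

The {\it sum rule} in (i) contains the familiar estimates. The Cauchy--Schwarz inequality gives $\theta_k\le(1+\eta_k)LR^2/k^2$. The same inequality, restricted to the indices between $k/2$ and $k$, gives $\theta_k=o(k^{-2})$. Hardy's inequality gives $\sum_{k\ge n}k\theta_k\le2(1+\eta_n)LR^2$.

With a larger constant in place of $1+\eta_n$, part (i) could be deduced from the estimates in \cite{AP} and Facts \ref{F:closed} and \ref{F:rough} below. What matters is that (i) meets (ii). Take any problem in $\mathcal P(L,R)$, and any deterministic competitor. In the setting of (ii), there is a problem in $\mathcal P_0(L,(1+\eta_n)R)$ on which the competitor's error is at least ours {\it at every iteration} $k\ge n$. Hence the method in (i) is worst-case optimal, up to this change of radius, for every criterion that is a nondecreasing function of $(\theta_k)_{k\ge n}$, and it need not be told which one is used. Optimality refers to the number of evaluations of $(\Phi,\nabla\Phi)$. Each iteration also computes two proximal points and one value of $\Psi$, and solves quadratic programs involving all the previous answers.

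For smooth problems, there is an exact statement behind Theorem \ref{T:main}. Call {\it chain} a pair of nonnegative sequences $(b_k),(d_k)$ with $b_{k+1}\le b_k-d_k$ for all $k\ge0$. Its {\it cost} is $\sum_kb_k^2/d_k$, where $0/0=0$, and $b^2/0=\infty$ if $b>0$. For nonnegative sequences $\varepsilon$ and $w$, set
\begin{gather*}
\rho(\varepsilon)=\inf\Big\{\sum_{k\ge0}\frac{b_k^2}{d_k}:\ (b,d)\hbox{ is a chain and }b_k-\frac{d_k}2\ge\varepsilon_k\hbox{ for all }k\Big\},\\
V(w)=\sup\Big\{\sum_{k\ge0}w_k\varepsilon_k:\ \rho(\varepsilon)\le1\Big\}.
\end{gather*}
Given $a_k,B_k\ge0$ with $B_0=0$, consider the scheme of Nesterov type
\begin{equation}\label{E:scheme}
\left\{\begin{array}{rcl}
x_k&=&\displaystyle\frac{B_k}{B_k+a_k}\Big(x_{k-1}-\frac1L\nabla\Phi(x_{k-1})\Big)+\frac{a_k}{B_k+a_k}\,z_k\\
\rule{0pt}{18pt}
z_{k+1}&=&\displaystyle z_k-\frac{a_k}{2L}\nabla\Phi(x_k),
\end{array}\right.
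\end{equation}
where $z_0=x_0$, and $x_k=z_k$ whenever $B_k=0$. Schemes of this form go back to \cite{Gul,KF,KF2}.

\begin{Theorem}\label{T:exact}
Let $\mathcal H$ be separable and infinite-dimensional, and let $\varepsilon,w$ be nonnegative sequences.
\begin{itemize}
\item[(i)] If $\rho(\varepsilon)<LR^2$ and $\beta\in(0,1)$, then, for every first-order method, there is a problem in $\mathcal P_0(L,R)$ on which, with probability at least $1-\beta$, we have $\theta_k\ge\varepsilon_k$ for all $k$.
\item[(ii)] If $\rho(\varepsilon)>LR^2$, there are a scheme \eqref{E:scheme} and an integer $K$ such that, on every problem in $\mathcal P_0(L,R)$, we have $\theta_k<\varepsilon_k$ for some $k\le K$.
\item[(iii)] With the infimum taken over all first-order methods, possibly randomized,
$$\inf\ \sup_{\mathcal P_0(L,R)}\ \mathbb E\sum_{k\ge0}w_k\theta_k=V(w)\,LR^2.$$
If $V(w)$ is finite, the infimum is attained by a scheme \eqref{E:scheme}.
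\end{itemize}
\end{Theorem}

The theorem of Kim, Fessler and Drori corresponds to a single nonzero weight. The weights that appear in \cite{AP} lead to the following:

\begin{corollary}\label{C:five}
Let $\mathcal H$ be separable and infinite-dimensional.
\begin{itemize}
\item[(a)] The minimax value of $\sum_kk\theta_k$ on $\mathcal P_0(L,R)$ is $2LR^2$. It is attained by \eqref{E:scheme} with $a_k=k+2$ and $B_k=k(k+1)/4$.
\item[(b)] Let $\varepsilon$ be nonnegative and nonincreasing. Then $\sum_kk\varepsilon_k<\infty$ if, and only if, there is $c>0$ such that every deterministic first-order method has a problem in $\mathcal P_0(L,R)$ with $\theta_k\ge c\,\varepsilon_k$ for all $k$.
\end{itemize}
\end{corollary}

In (a), the coefficient of $z_k$ is equivalent to $4/k$, which corresponds to $\alpha=5$ in the notation of \cite{AP}. By (b), every deterministic method is as slow as $k^{-2}(\ln k)^{-2}$ on some fixed problem, whereas $k^{-2}(\ln k)^{-1}$ can always be beaten along a subsequence.

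Theorem \ref{T:exact} comes from a duality between hard functions and energy estimations. It provides a different scheme for each criterion, and running several schemes in parallel would multiply the number of gradients. The main step towards Theorem \ref{T:main} is to show that one gradient, taken at a suitable average of their test points, can serve all of them.

\section{Main results}

Dividing $\Theta$ by $L$, we assume from now on that $L=1$. We write $x^*$ for a minimizer with $\|x_0-x^*\|\le R$. The letter $C$ stands for numerical constants, which may change from line to line. The {\it envelope} of a convex function $f$ is $y\mapsto\min_x\{f(x)+\frac12\|x-y\|^2\}$. Its gradient is $I-\prox_f$, which is $1$-Lipschitz. The facts of convex analysis that we use can be found in \cite{BC}.

\subsection{Chains and weights}

A nonnegative sequence $w$ is {\it admissible} if there are $a_k,B_k\ge0$ such that
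\begin{equation}\label{E:adm}
B_0=0,\qquad B_k+a_k=B_{k+1}+w_k,\qquad a_k^2\le4B_{k+1}+2w_k\qquad(k\ge0).
\end{equation}

\begin{fact}\label{F:dual}
We have $\rho(\varepsilon)=\sup\{\sum_kw_k\varepsilon_k:w\hbox{ admissible}\}$, and the supremum may be restricted to finitely supported $w$. If $V(w)\le1$, then $w$ is bounded above by an admissible sequence.
\end{fact}

\begin{proof}
Take $w$ admissible, and a chain with $b_k-d_k/2\ge\varepsilon_k$. Then
\begin{align*}
\frac{b_k^2}{d_k}\ge a_kb_k-\frac{a_k^2}4d_k&\ge(B_{k+1}+w_k-B_k)b_k-\Big(B_{k+1}+\frac{w_k}2\Big)d_k\\
&\ge w_k\varepsilon_k+B_{k+1}b_{k+1}-B_kb_k.
\end{align*}
Summation gives $\sum_kw_k\varepsilon_k\le\rho(\varepsilon)$.

For the converse, let $\rho_K$ be the infimum of $\sum_{k\le K}(b_k)_+^2/d_k$ over $b_k\in\R$ and $d_k>0$, subject to $\varepsilon_k\le b_k-d_k/2$ for $k\le K$, and $b_{k+1}\le b_k-d_k$ for $k<K$. This convex program is strictly feasible, so the two groups of constraints have Lagrange multipliers $w_k\ge0$ and $B_{k+1}\ge0$. With $B_0=B_{K+1}=0$ and $a_k=B_{k+1}+w_k-B_k$, we get
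$$\rho_K=\sum_{k\le K}w_k\varepsilon_k+\sum_{k\le K}\ \inf_{b\in\R,\,d>0}\Big[\frac{b_+^2}d-a_kb+\Big(B_{k+1}+\frac{w_k}2\Big)d\Big].$$
Each infimum is $0$ if $a_k\ge0$ and $a_k^2\le4B_{k+1}+2w_k$, and is $-\infty$ otherwise. Hence $w$, extended by zeros, is admissible, and $\rho_K=\sum_kw_k\varepsilon_k$.

It remains to see that $\rho(\varepsilon)\le\sup_K\rho_K$ when the latter is finite. Feasible points satisfy $0<d_k\le2b_k\le4b_k^2/d_k$. Therefore, $1/K$-minimizers of the truncated programs converge termwise along a subsequence. The limit is a chain with $b_k-d_k/2\ge\varepsilon_k$, whose cost is at most $\sup_K\rho_K$ by Fatou's Lemma.

Finally, let $\mathcal W$ be the set of nonnegative sequences bounded above by an admissible one. It is convex. It is also compact in the product topology, since \eqref{E:adm} is a closed condition and $a_k^2\le4(B_k+a_k)$ bounds all the variables by induction. If $w\notin\mathcal W$, separation gives a finitely supported real sequence $\varepsilon$ such that
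$$\sum_kw_k(\varepsilon_k)_+\ge\sum_kw_k\varepsilon_k>\sup_{w'\in\mathcal W}\sum_kw'_k\varepsilon_k=\rho(\varepsilon_+).$$
Thus $V(w)>1$.
\end{proof}

In particular, $\rho$ is nondecreasing, positively homogeneous and countably subadditive. We now relate it to the sum rule. Set
$$H(\varepsilon)=\inf\Big\{\sum_{k\ge1}\frac1{p_k}:\ p_k>0\hbox{ and }\varepsilon_k\le\frac1{p_1+\dots+p_k}\hbox{ for all }k\ge1\Big\}.$$

\begin{fact}\label{F:closed}
If $n\ge1$ and $\varepsilon_k=0$ for $k<n$, then $H(\varepsilon)\le\rho(\varepsilon)\le\big(1+\frac{14+\ln n}n\big)H(\varepsilon)$.
\end{fact}

\begin{proof}
Take a chain of finite cost with $b_k-d_k/2\ge\varepsilon_k$. As long as $b_k>0$, set $p_k=1/b_k-1/b_{k-1}$. Then $p_1+\dots+p_k\le1/b_k$ and $0<1/p_k\le b_{k-1}^2/d_{k-1}$. If $b_k$ vanishes from some index on, so does $\varepsilon_k$, and the remaining $p_k$ can be taken as large as we wish. This proves the first inequality.

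Now let $(p_k)$ be feasible for $H(\varepsilon)$, with $S=\sum_k1/p_k<\infty$, and write $P_k=p_1+\dots+p_k$. Replacing $p_1,\dots,p_n$ by their mean preserves feasibility and does not increase $S$. By the Cauchy--Schwarz inequality, $1/P_k\le S/k^2$ for all $k$. It follows that $1/P_k=n/(kP_n)\le S/(kn)$ for $k\le n$. Define $b_0=4/P_1$, $b_1=2/P_1$, $b_{k+1}=1/P_k$ for $k\ge1$, and $d_k=b_k-b_{k+1}$. Then $b_k-d_k/2\ge b_{k+1}\ge\varepsilon_k$, and the cost is
$$\frac{12}{P_1}+\sum_{k\ge2}\Big(\frac1{p_k}+\frac1{P_{k-1}}\Big)\le S\Big(1+\frac{12}n+\frac{1+\ln n}n+\frac1n\Big).\qedhere$$
\end{proof}

\begin{fact}\label{F:rough}
If $\varepsilon$ is nonincreasing, then $\rho(\varepsilon)\le4\sum_{k\ge0}(2k+1)\varepsilon_k$.
\end{fact}

\begin{proof}
The chain given by $b_k=2-\frac k{K+1}$ and $d_k=\frac1{K+1}$ for $k\le K$, and by zeros afterwards, shows that $\rho(\mathbf 1_{[0,K]})\le4(K+1)^2$. We may assume $\varepsilon_k\to0$. Write $\varepsilon=\sum_K(\varepsilon_K-\varepsilon_{K+1})\mathbf 1_{[0,K]}$, and use subadditivity.
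\end{proof}

\subsection{An energy estimation}

As in \cite{CD,AP,AC}, the slack in the inertial coefficients yields a weighted sum of errors. The point here is that the attainable weights are the multipliers found in Fact \ref{F:dual}.

\begin{fact}\label{F:energy}
Let $\Psi=0$. Under \eqref{E:adm}, the scheme \eqref{E:scheme} satisfies $\sum_kw_k\theta_k\le R^2$.
\end{fact}

\begin{proof}
Write $g_k=\nabla\Phi(x_k)$ and $u_k=\theta_k-\frac12\|g_k\|^2\ge0$. We use the standard inequality
$$\Phi(x)\ge\Phi(x_k)+\langle g_k,x-x_k\rangle+\tfrac12\|\nabla\Phi(x)-g_k\|^2.$$
At $x=x^*$ and at $x=x_{k-1}$, it reads
\begin{equation}\label{E:two}
\begin{aligned}
\theta_k+\tfrac12\|g_k\|^2&\le\langle g_k,x_k-x^*\rangle,\\
\theta_k+\tfrac12\|g_k\|^2&\le u_{k-1}+\langle g_k,x_k-x_{k-1}+g_{k-1}\rangle.
\end{aligned}
\end{equation}
Combining these with coefficients $a_k$ and $B_k$ (the second one is absent for $k=0$), we find
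\begin{align*}
(B_k+a_k)\big(\theta_k+\tfrac12\|g_k\|^2\big)&\le B_ku_{k-1}+a_k\langle g_k,z_k-x^*\rangle\\
&=B_ku_{k-1}+\|z_k-x^*\|^2-\|z_{k+1}-x^*\|^2+\tfrac14a_k^2\|g_k\|^2.
\end{align*}
By \eqref{E:adm}, the left-hand side equals $w_k\theta_k+B_{k+1}u_k+(B_{k+1}+\frac12w_k)\|g_k\|^2$. The nonnegative energy $\mathcal E(k)=B_ku_{k-1}+\|z_k-x^*\|^2$ therefore satisfies $\mathcal E(k+1)+w_k\theta_k\le\mathcal E(k)$, and $\mathcal E(0)\le R^2$.
\end{proof}

\begin{remark}
Suppose instead that $x_k$ minimizes $\Phi$ on $x_0+{\rm span}\{g_0,\dots,g_{k-1}\}$, as in the greedy method of Drori and Taylor \cite{DT1}. The gradients are then orthogonal. By \eqref{E:two} and Bessel's inequality, $b_k=\theta_k+\frac12\|g_k\|^2$ and $d_k=\|g_k\|^2$ form a chain of cost at most $R^2$. This is the origin of $\rho$. Theorem \ref{T:main} recovers this property asymptotically, with one gradient in place of each exact minimization.
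\end{remark}

\subsection{One hard problem for all iterations}

We turn a chain into a function that reveals one direction per evaluation. The principle is that of \cite{NY}, and the use of orthogonal gradients to reach exact constants is due to \cite{Dro,DT2}. As in \cite{WS}, a small margin takes care of randomization.

\medskip
\noindent{\bf Proof of Theorem \ref{T:exact}.} (i) Assume $x_0=0$. Choose $\lambda\in(0,1)$ and a chain of cost less than $\lambda R^2$, with $b_k-d_k/2\ge\varepsilon_k$. In this part, indices run over the initial segment on which $b_k>0$. Outside it $\varepsilon_k=0$, and on it $d_k>0$. Set $\gamma_k=\sqrt{\lambda d_k}$ and $\sigma_k=(1-\lambda)d_k/2$. For an orthonormal family $(e_i)$, to be chosen below, define
$$F(x)=\sup_i\big(b_i+\gamma_i\langle e_i,x\rangle\big)_+\qquad\hbox{and}\qquad F_k(x)=\max_{i\le k}\big(b_i+\gamma_i\langle e_i,x\rangle\big)_+.$$
These functions are convex and Lipschitz continuous. Let $\Phi$ and $\Phi_k$ be their envelopes. The function $F$ vanishes at $x^*=-\sum_i(b_i/\gamma_i)e_i$, and $\|x^*\|<R$. Hence $\Phi$ belongs to $\mathcal P_0(1,R)$, and $\min\Phi=0$.

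We claim that, if $\gamma_i|\langle e_i,y\rangle|\le\sigma_k$ for all $i\ge k$, then
\begin{equation}\label{E:hidden}
\Phi(y)\ge\varepsilon_k,\qquad\Phi(y)=\Phi_k(y),\qquad\nabla\Phi(y)=\nabla\Phi_k(y).
\end{equation}
Indeed, $\Phi$ lies above the envelope of the $k$-th affine piece, so that $\Phi(y)\ge b_k-\sigma_k-\gamma_k^2/2=b_k-d_k/2$. Next, let $q=\prox_{F_k}(y)$. The vector $y-q$ is a convex combination of $0,\gamma_0e_0,\dots,\gamma_ke_k$. For $i>k$, this gives
$$F_k(q)\ge b_k-\sigma_k-\gamma_k^2=b_k-d_k+\sigma_k\ge b_i+\gamma_i\langle e_i,y\rangle=b_i+\gamma_i\langle e_i,q\rangle.$$
Thus $F(q)=F_k(q)$. Since $F\ge F_k$, we have $q=\prox_F(y)$, and \eqref{E:hidden} follows.

We pick the $e_k$ one at a time from an orthonormal basis of $\mathcal H$. Let $\tilde x_k,\tilde v_k$ be the random points produced by the method when, for each $i<k$, its test at $\tilde v_i$ is answered using $\Phi_i$. They depend only on the seed and on $e_0,\dots,e_{k-1}$. The coordinates of a random vector tend to zero surely, hence in probability. So there is a basis vector $e_k$, not used before, such that
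$$\gamma_k|\langle e_k,\tilde x_j\rangle|\le\sigma_j\quad\hbox{and}\quad\gamma_k|\langle e_k,\tilde v_j\rangle|\le\sigma_j\qquad\hbox{for all }j\le k$$
with probability at least $1-2^{-k-1}\beta$. All these events occur together with probability at least $1-\beta$. In that case, \eqref{E:hidden} applies to $\tilde x_k$ and $\tilde v_k$ for every $k$. By induction, the run on $\Phi$ coincides with the simulated one, and $\theta_k\ge\varepsilon_k$ for all $k$.

(ii) By Fact \ref{F:dual}, some finitely supported admissible $w$ satisfies $\sum_kw_k\varepsilon_k>R^2$. It suffices to apply Fact \ref{F:energy}.

(iii) By (i), the minimax value is at least $(1-\beta)\sum_kw_k\varepsilon_k$ whenever $\rho(\varepsilon)<R^2$ and $\beta\in(0,1)$. It is therefore at least $V(w)R^2$. If $0<V(w)<\infty$, then $w/V(w)$ is bounded above by an admissible sequence, and Fact \ref{F:energy} provides the optimal scheme. If $V(w)=0$, then $w=0$ by Fact \ref{F:rough}.\hfill$\blacksquare$

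\medskip
\noindent{\bf Proof of Corollary \ref{C:five}.} The coefficients in (a) satisfy \eqref{E:adm} with $w_k=(k+3)/2$, because $4B_{k+1}+2w_k=(k+2)^2+1$. The scheme thus gives $\sum_k(k+3)\theta_k\le2R^2$. For the lower bound, take $b_k=(k+1)^{-2}$ and $d_k=(k+1)^{-2}-(k+2)^{-2}$ for $k\le K$, and zeros afterwards. As $K\to\infty$, the cost is equivalent to $\frac12\ln K$, while $\sum_kk(b_k-d_k/2)\sim\ln K$. Theorem \ref{T:exact}(iii) gives (a).

In (b), a convergent series gives $\rho(\varepsilon)<\infty$ by Fact \ref{F:rough}, and Theorem \ref{T:exact}(i) applies to $c\,\varepsilon$ for small $c$. The converse follows from (a).\hfill$\blacksquare$

\subsection{The nonsmooth term}

We now allow any $\Psi$, and exchange the roles of the two functions, as in the backward-forward algorithm of \cite{APR}. Since $\nabla\Phi$ is $1$-Lipschitz, $\Phi$ is the envelope of a proper lower-semicontinuous convex function $f$ \cite[Theorem 18.15]{BC}. For $q=v-\nabla\Phi(v)=\prox_f(v)$, we have
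$$f(q)=\Phi(v)-\tfrac12\|\nabla\Phi(v)\|^2\qquad\hbox{and}\qquad\nabla\Phi(v)\in\partial f(q).$$
Let $U$ be the sum of $f$ and the envelope of $\Psi$. For every $q$,
\begin{equation}\label{E:transfer}
\Theta(\prox_\Psi q)\le f(q)+\tfrac12\|q-\prox_\Psi q\|^2+\Psi(\prox_\Psi q)=U(q).
\end{equation}
At $z^*=x^*-\nabla\Phi(x^*)$, we have $U(z^*)\le f(z^*)+\frac12\|z^*-x^*\|^2+\Psi(x^*)=\Theta(x^*)$. Hence $z^*$ minimizes $U$, and $\min U=\min\Theta$. From here on, we set $z_0=x_0-\nabla\Phi(x_0)$, which costs one evaluation. Since $\prox_f$ is nonexpansive, $\|z_0-z^*\|\le R$.

A {\it call} at a point $y$ consists in computing
$$v=\prox_\Psi y,\qquad q=v-\nabla\Phi(v),\qquad G=v-\prox_\Psi q,$$
together with $U(q)$. It uses one evaluation of $(\Phi,\nabla\Phi)$. We have $G=\nabla\Phi(v)+(q-\prox_\Psi q)$, and $\prox_\Psi$ is firmly nonexpansive. This proves the next statement, an analogue of an inequality in \cite{Nest2}.

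\begin{fact}\label{F:call}
A call at $y$ returns $G\in\partial U(q)$ with $\langle G,y-q\rangle\ge\|G\|^2$.
\end{fact}

\begin{remark}
For a given criterion, the nonsmooth term costs at most two evaluations. Under \eqref{E:adm}, make the $k$-th call at $y_k=(B_kq_{k-1}+a_kz_k)/(B_k+a_k)$, with $y_k=z_k$ if $B_k=0$, and set $z_{k+1}=z_k-\frac12a_kG_k$. For $u_k=U(q_k)-\min U$, Fact \ref{F:call} gives
$$u_k+\|G_k\|^2\le\langle G_k,y_k-z^*\rangle,\qquad u_k+\|G_k\|^2\le u_{k-1}+\langle G_k,y_k-q_{k-1}\rangle.$$
Combining these as in Fact \ref{F:energy}, we get $\sum_kw_ku_k\le R^2$. The outputs $x_{k+2}=\prox_\Psi q_k$ thus satisfy $\sum_kw_k\theta_{k+2}\le R^2$.
\end{remark}

\subsection{From one criterion to all of them}

Consider calls numbered $k=0,1,\dots$, with answers $(q_k,G_k)$, the first one being made at $z_0$. Let $\bar q_k$ be a point with the least value of $U$ among $q_0,\dots,q_k$, and write
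$$U_k=U(\bar q_k),\qquad\omega_k=U_k-\min U,\qquad\Delta_k=U_{k-1}-U_k\ge0.$$
The method will announce $x_1=x_0$ and $x_{k+2}=\prox_\Psi\bar q_k$. By \eqref{E:transfer}, $\theta_{k+2}\le\omega_k$.

As in bundle-level methods \cite{Lan}, we associate with each level $\ell\in\R$ the polyhedron
$$Q_k(\ell)=\{z:\ U(q_i)+\langle G_i,z-q_i\rangle\le\ell\hbox{ for all }i\le k\},$$
and set $r_k(\ell)=\frac14\dist(z_0,Q_k(\ell))^2\in[0,\infty]$. This quantity is nondecreasing in $k$ and nonincreasing in $\ell$, and $\sqrt{r_k}$ is convex. Moreover,
\begin{equation}\label{E:r}
r_k(\ell)\le R^2/4\quad\hbox{if }\ell\ge\min U,\qquad\hbox{and}\qquad r_k(\ell)\ge U_k-\ell\quad\hbox{for all }\ell.
\end{equation}
The first bound holds because $z^*\in Q_k(\ell)$. For the second, Fact \ref{F:call} shows that each $z\in Q_0(\ell)$ satisfies
$$\tfrac14\|z_0-z\|^2\ge\langle G_0,z_0-z\rangle-\|G_0\|^2\ge\langle G_0,q_0-z\rangle\ge U_0-\ell.$$
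In particular, $\omega_0\le R^2/4$.

The next inequality measures what an accelerated scheme loses when the call is not made where it asks.

\begin{fact}\label{F:step}
Let $k\ge1$ and $t\ge1$, and assume $Q_{k-1}(\ell)\ne\emptyset$. Let $z$ be the projection of $z_0$ onto this set, and let $y^{\ell,t}=\bar q_{k-1}+\frac1t(z-\bar q_{k-1})$. If the $k$-th call is made at any point $y$, then
$$r_k(\ell)-r_{k-1}(\ell)+t^2\Delta_k\ge t(U_{k-1}-\ell)+t^2\langle G_k,y^{\ell,t}-y\rangle.$$
\end{fact}

\begin{proof}
We may assume $Q_k(\ell)\ne\emptyset$. Let $z'$ be the projection of $z_0$ onto it. Since $z'\in Q_{k-1}(\ell)$, we have
\begin{align*}
r_k(\ell)-r_{k-1}(\ell)\ge\tfrac14\|z-z'\|^2&\ge t\langle G_k,z-z'\rangle-t^2\|G_k\|^2\\
&\ge t\big(U(q_k)-\ell+\langle G_k,z-q_k\rangle\big)-t^2\langle G_k,y-q_k\rangle.
\end{align*}
On the other hand, the subgradient inequality gives
$$t^2\Delta_k\ge t^2\big(U_{k-1}-U(q_k)\big)\ge t\big(U_{k-1}-U(q_k)\big)+t(t-1)\langle G_k,\bar q_{k-1}-q_k\rangle.$$
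Add the two inequalities.
\end{proof}

We would like to make the last term in Fact \ref{F:step} negligible, on average, for many pairs $(\ell,t)$ at once. We formulate this as a game with $N$ {\it experts} and $m$ rounds. An expert is {\it active} as long as the sum of its gains is less than $m$, and {\it retires} afterwards. In each round, every active expert $j$ announces a point $y^j$, a coefficient $\mu_j>0$ and a {\it claim} $c_j\in[0,1]$. A player chooses $y$, and then observes the {\it gains} $\Gamma_j\in[0,\infty]$ of the active experts. They satisfy
\begin{equation}\label{E:game}
\Gamma_j\ge c_j+\mu_j\langle G,y^j-y\rangle,
\end{equation}
for some vector $G$ that does not depend on $j$.

\begin{lemma}\label{L:game}
The player has a deterministic strategy under which every expert either retires, or has total gain at least its total claim minus $4(Nm)^{2/3}$.
\end{lemma}

The strategy is Blackwell's \cite{Bla}, in the form known as regret matching \cite{HM}. The usual analysis requires bounded payoffs, whereas no bound is assumed here on $G$, $y^j$ or $\mu_j$. We use instead the fact that gains are nonnegative.

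\begin{proof}
Let $\tau=(Nm)^{1/3}$. We may assume $1\le\tau\le m$. Call a round {\it exceptional} if some active expert gains more than $\tau$, and {\it ordinary} otherwise. Each expert causes at most $\lceil m/\tau\rceil$ exceptional rounds, so there are at most $2Nm/\tau$ of them.

Let $D_j$ be the sum of $c_j-\Gamma_j$ over the past ordinary rounds in which $j$ was active. The player takes for $y$ the average of the points $y^j$ of the active experts, with weights $\mu_j(D_j)_+$. If all the weights vanish, any point will do. By \eqref{E:game},
$$\sum_{j\ {\rm active}}(D_j)_+(c_j-\Gamma_j)\le0.$$
Since $(D+x)_+^2\le(D_++x)^2$, an ordinary round increases $\sum_j(D_j)_+^2$ by at most
$$\sum_{j\ {\rm active}}(c_j-\Gamma_j)^2\le\sum_{j\ {\rm active}}(1+\tau\Gamma_j).$$
An expert gains at most $m+\tau$ in ordinary rounds. At the end of the game, we thus have $\sum_j(D_j)_+^2\le N\big(m+\tau(m+\tau)\big)\le3N\tau m$. In an exceptional round, $c_j-\Gamma_j\le1$. The deficit of an expert that never retires is therefore at most $\sqrt{3N\tau m}+2Nm/\tau\le4(Nm)^{2/3}$.
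\end{proof}

\noindent{\bf The method.} The calls $k\ge1$ are grouped in consecutive {\it epochs}. The epoch that starts with call $n$ has $m=\lceil\delta n\rceil\le n$ calls, where $\delta=n^{-1/9}$. At its beginning, we form two sets:
\begin{itemize}
\item the set $T$ of positive multiples of $m$ not exceeding $2n$;
\item the set $\Lambda$ of levels $\ell<U_{n-1}$ whose {\it gap} $s=U_{n-1}-\ell$ satisfies $r_{n-1}(\ell)\le n^3s$, and such that $\ell$ is an integer multiple of some $h\in\{2^i:i\in\mathbb Z\}$ with $h\le\delta s<4h$.
\end{itemize}
The experts are the pairs $(\ell,t)\in\Lambda\times T$. At call $k$, the point of $(\ell,t)$ is $y^{\ell,t}$, and its coefficient, claim and gain are
$$\mu=\frac ts,\qquad c=\frac{U_{k-1}-\ell}s,\qquad\Gamma=\frac{r_k(\ell)-r_{k-1}(\ell)+t^2\Delta_k}{ts}.$$
The call is made at the point given by Lemma \ref{L:game}, or at $\bar q_{k-1}$ when the choice is free. All these quantities are determined by the answers received.

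The rules of the game are respected. While $(\ell,t)$ is active, $r_{k-1}(\ell)$ is finite and $t(U_{n-1}-U_{k-1})/s<m\le t$. Hence $y^{\ell,t}$ is defined and $c\in[0,1]$. Inequality \eqref{E:game} is Fact \ref{F:step}.

Let us count the experts. If two levels of $\Lambda$ have gaps $s_1\le s_2$, set $s=\sqrt{s_1s_2}$. From \eqref{E:r} and the convexity of $\sqrt{r_{n-1}}$, we get
$$\sqrt s\le\sqrt{r_{n-1}(U_{n-1}-s)}\le\sqrt{n^3s_1}+\frac s{s_2}\sqrt{n^3s_2}=2\sqrt{n^3s_1},$$
so that $s_2\le16n^6s_1$. Thus at most $C\ln(n+1)$ values of $h$ occur, each with at most $4/\delta$ levels. Since $T$ has at most $2/\delta$ elements, $N\le Cn^{2/9}\ln(n+1)$, and
\begin{equation}\label{E:count}
(Nm)^{2/3}\le Cn^{20/27}\ln(n+1)^{2/3}\le Cn^{7/9}\le C\delta m.
\end{equation}

\medskip
\noindent{\bf Proof of Theorem \ref{T:main}.} Part (ii) follows from Fact \ref{F:closed} and Theorem \ref{T:exact}(i), as soon as $\eta_n>(14+\ln n)/n$. We prove (i) in three steps.

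\smallskip
{\it Step 1: one epoch.} We show that there are numbers $J_n\ge0$, one for each epoch, with $\sum J_n\le R^2/4$ and
\begin{equation}\label{E:epoch}
\sum_{k=n}^{n+m-1}\big(t\,\omega_{k-1}-t^2\Delta_k\big)\le J_n+C\delta mn\,\omega_{n-1}+\frac{mR^2}{n^2}\qquad\hbox{for all }t\in T\cup\{0\}.
\end{equation}
If $\omega_{n-1}=0$, take $J_n=0$. Otherwise, let $h$ be the largest integer power of $2$ not exceeding $\delta\omega_{n-1}/2$. Let $\ell_n$ be the least multiple of $h$ with $\ell_n\ge\min U$, and set
$$J_n=r_{n+m-1}(\ell_n)-r_{n-1}(\ell_n).$$
From one epoch to the next, $h$ does not increase, and so neither does $\ell_n$. The monotonicity of $r_k$ in $\ell$ and \eqref{E:r} then give $\sum J_n\le R^2/4$ by telescoping.

The gap $s$ of $\ell_n$ lies in $[\omega_{n-1}/2,\omega_{n-1}]$, which implies $h\le\delta s<4h$. If $\ell_n\notin\Lambda$, then $n^3s<r_{n-1}(\ell_n)\le R^2/4$. In that case, the left-hand side of \eqref{E:epoch} is at most $2nm\,\omega_{n-1}\le mR^2/n^2$. If $\ell_n\in\Lambda$ and $t\in T$, Lemma \ref{L:game} and \eqref{E:count} give
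$$\sum_{k=n}^{n+m-1}\big(t(U_{k-1}-\ell_n)-t^2\Delta_k\big)\le J_n+C\delta m\,ts.$$
This is also true when the expert retires, because its gains then add up to at least $m$, and the formulas give $c\le1$ and $\Gamma\ge0$ throughout the epoch. Since $\ell_n-\min U\le\delta\omega_{n-1}$ and $t\le2n$, we obtain \eqref{E:epoch}.

\smallskip
{\it Step 2: the order $k^{-2}$.} If $n$ exceeds a numerical constant, $T$ contains some $t\in[n/8,n/4]$. The left-hand side of \eqref{E:epoch} is at least $(tm+t^2)\omega_{n+m-1}-t^2\omega_{n-1}$. Dividing by $t^2$, we find
$$\Big(1+\frac{4m}n\Big)\omega_{n+m-1}\le\Big(1+\frac{C\delta m}n\Big)\omega_{n-1}+\frac{64}{n^2}\Big(J_n+\frac{mR^2}{n^2}\Big).$$
For large $n$, we have $1+4m/n\ge(1+m/n)^2(1+C\delta m/n)$, and so
$$(n+m)^2\omega_{n+m-1}\le n^2\omega_{n-1}+64\big(J_n+mR^2/n^2\big).$$
Sum over the epochs, and use $\omega_k\le R^2/4$ for the first ones. This yields $\omega_{n-1}\le CR^2/n^2$ at the start of every epoch. In particular, the right-hand side of \eqref{E:epoch} is at most $J_n+CR^2m\,n^{-10/9}$.

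\smallskip
{\it Step 3: all the weights.} Let $\nu$ be the start of an epoch. Consider any sequence $(t_k)_{k\ge\nu}$ with $t_\nu=0$ and $0\le t_{k+1}\le t_k+1$. In an epoch starting at $n\ge\nu$, let $t$ be the largest element of $T\cup\{0\}$ that does not exceed any of $t_n,\dots,t_{n+m-1}$. These numbers are at most $2n$, and lie between $t_{n+m}-m$ and $t_n+m$. Hence $0\le t_k-t\le3m+t_n-t_{n+m}$ in the epoch. By Step 2, $m\,\omega_{n-1}\le CR^2n^{-10/9}$, and we deduce that
$$\sum_{k=n}^{n+m-1}\big(t_k\omega_{k-1}-t_k^2\Delta_k\big)\le J_n+CR^2n^{-10/9}(4m+t_n-t_{n+m}).$$
Add these inequalities up to the end $K$ of some epoch. The terms $n^{-10/9}(t_n-t_{n+m})$ have a nonpositive sum, because $t_\nu=0$ and $n^{-10/9}$ decreases. The terms $m\,n^{-10/9}$ add up to at most $C\nu^{-1/9}$. Since $\Delta_k=\omega_{k-1}-\omega_k$, a summation by parts gives
\begin{equation}\label{E:all}
\sum_{k=\nu}^{K-1}\big(t_k^2-t_{k+1}^2+t_{k+1}\big)\,\omega_k\le\frac{R^2}4\big(1+C\nu^{-1/9}\big).
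\end{equation}

Now let $w$ be admissible, and set $\tau_k=\frac12\sqrt{B_k+a_k}$. By \eqref{E:adm}, $a_k\le4\tau_k$. Consequently, $\tau_0\le1$ and
\begin{equation}\label{E:tau}
4\big(\tau_k^2-\tau_{k+1}^2+\tau_{k+1}\big)\ge B_k+a_k-B_{k+1}=w_k\ge0.
\end{equation}
For $t,t'\ge0$, the condition $t^2-t'^2+t'\ge0$ is equivalent to $t'\le\kappa(t)$, where $\kappa(t)=\frac12+\sqrt{\frac14+t^2}$. The function $\kappa$ is increasing, and
$$\tfrac12\le\kappa(t)-t\le\tfrac12+\min\big\{\tfrac12,\tfrac1{8t}\big\}.$$
Comparing with the iterates of $\kappa$ starting from $1$, we get $\tau_k\le\frac k2+1+\ln(k+1)$.

Fix a large integer $n_*$, and let $\nu$ be the first start of an epoch with $\nu\ge n_*^{9/10}$. Then $\nu\le2n_*^{9/10}$. We can therefore choose $\lambda=1-Cn_*^{-1/10}\in[\frac12,1]$, independent of $w$, such that $\lambda\tau_{k+2}\le(k-\nu)/2$ for all $k\ge n_*-2$. Define
$$t_k=\min\Big\{\frac{k-\nu}2,\ \lambda\tau_{k+2}\Big\}\qquad(k\ge\nu).$$
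Both sequences in the minimum satisfy $t_{k+1}\le\kappa(t_k)$, and so does their minimum. Thus \eqref{E:all} applies, and all its coefficients are nonnegative. For $k\ge n_*-2$, we have $t_k=\lambda\tau_{k+2}$, and the coefficient of $\omega_k$ is at least $\lambda^2w_{k+2}/4$, by \eqref{E:tau}. Recalling that $\theta_{k+2}\le\omega_k$, and letting $K\to\infty$, we arrive at
$$\sum_{k\ge n_*}w_k\theta_k\le\lambda^{-2}\big(1+C\nu^{-1/9}\big)R^2\le\big(1+Cn_*^{-1/10}\big)R^2.$$
This holds for every admissible $w$. By Fact \ref{F:dual},
$$\rho\big(\theta\,\mathbf 1_{[n_*,\infty)}\big)\le\big(1+Cn_*^{-1/10}\big)R^2.$$
The finitely many remaining values of $n_*\ge2$ are covered by increasing $C$, in view of the subadditivity of $\rho$, Fact \ref{F:rough}, and the bound $\theta_k\le R^2/4$ for $k\ge2$. Since $H\le\rho$ by Fact \ref{F:closed}, a last increase of $C$ provides the sequence $(p_k)$.\hfill$\blacksquare$

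\medskip
We have not tried to optimize the exponent $1/10$. We do not know whether Theorem \ref{T:main}(i) can be achieved by a method that, like \eqref{E:scheme}, stores only a bounded number of vectors.

\end{document}
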